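# Optimal exact inference for sketching algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A sketch replaces a large regression data set by a few random linear combinations of its rows. For the Gaussian sketch, previous work gives an exact $t$ interval from the complete sketch and an exact test of a zero coefficient from the partial sketch. We derive an exact pivotal quantity from the sketched data together with $X^{\mathsf T}y$ and $y^{\mathsf T}y$, and we find the uniformly most accurate unbiased confidence interval based on these summaries. For every data set, its expected length is strictly smaller than that of the $t$ interval. For large sketches, the ratio of squared lengths is an explicit factor below one and at most $2R^2$. We obtain exact and optimal intervals for the partial sketch alone and, when the Gram matrix of the sketch rows is available, for the model parameters with unknown error variance. We also show that the partial sketch admits no non-negative unbiased estimator of the error variance, which answers a question of Browne and Andrews. The pivots remain asymptotically valid for the Hadamard and Clarkson–Woodruff sketches.

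## 1 Introduction

Sketching compresses a data set by a random projection so that a model can be fitted at lower cost. The projection introduces an error into the fit. Woodruff (2014) surveys worst-case bounds on this error, while Ahfock et al. (2021) and Browne and Andrews (2023) treat it as a problem of statistical inference. We determine the best exact confidence intervals that can be built from the summaries these authors use.

Let $X$ be an $n\times p$ covariate matrix of rank $p<n$ and let $y$ be the response. Write
$$
\Sigma=X^{\mathsf T}X,\qquad b=X^{\mathsf T}y,\qquad c=y^{\mathsf T}y,\qquad \beta_F=\Sigma^{-1}b,
$$
$$
SSM_F=b^{\mathsf T}\beta_F,\qquad SSR_F=c-SSM_F,\qquad R^2=SSM_F/c .
$$
The Gaussian sketch is a $k\times n$ matrix $S$ with independent $N(0,1/k)$ entries, and the sketched data are $X_s=SX$ and $y_s=Sy$. Throughout, we assume that $d=k-p-1\ge1$ and $0<R^2<1$. The complete and partial sketch estimators are
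$$
\beta_s=(X_s^{\mathsf T}X_s)^{-1}X_s^{\mathsf T}y_s,\qquad \beta_p=\frac dk\,(X_s^{\mathsf T}X_s)^{-1}b .
$$

Fix a vector $m\neq0$. Under *repeated sketching*, the data set is the unknown parameter and the target is $\theta_F=m^{\mathsf T}\beta_F$. Under *repeated samples*, $y\sim N(X\beta_0,\sigma^2I)$ independently of $S$. The unknown parameter is then $(X,\beta_0,\sigma^2)$ and the target is $\theta_0=m^{\mathsf T}\beta_0$.

With $SSR_s=\|y_s-X_s\beta_s\|^2$, the complete sketch pivot of Browne and Andrews (2023) gives the exact interval
$$
m^{\mathsf T}\beta_s\pm t_{k-p,\alpha/2}\left\{\frac{SSR_s}{k-p}\,m^{\mathsf T}(X_s^{\mathsf T}X_s)^{-1}m\right\}^{1/2} \tag{1}
$$
for $\theta_F$. This interval also appears in Ahfock et al. (2021). For the partial sketch, Browne and Andrews obtain a pivot when $p=1$, but for general $p$ only a test of $\theta_F=0$. Their tests for a single coordinate of $\beta_0$ are approximate or require $\sigma^2$. When $SS^{\mathsf T}$ is known they propose a generalized least squares estimator, for which linear model theory gives an exact $t_{k-p}$ interval for $\theta_0$. We call this the GLS interval.

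Ahfock et al. (2021) show that $R^2$ governs which of $\beta_s$ and $\beta_p$ is more accurate, and they consider weighted averages of the two. Zhang et al. (2023) and Wang et al. (2024) give asymptotic intervals based on each estimator for a range of sketches. Frostig and Heller (2022) give asymptotic intervals in the related setting where $\Sigma$ is estimated from a reference sample. The lower bounds of Sridhar et al. (2020) and Epperly and Webber (2026) concern point estimation from $(X_s,y_s)$ alone. To our knowledge, no exact interval that uses $b$ is available for general $p$, and no optimal interval has been identified at a finite sketch size.

In Section 2 we use $(X_s,y_s,b,c)$ jointly, which we call *combined sketching*. Computing $b$ and $c$ takes $O(np)$ operations in the same pass as the sketch. We construct exact and optimal intervals that strictly improve on (1) and, given $SS^{\mathsf T}$, on the GLS interval. Section 3 treats the partial sketch, Section 4 extends the pivots to fast sketches, and Section 5 quantifies the gain.

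Our basic tool is the classical conditioning method for exponential families (Lehmann and Romano, 2005, Chapter 4). Koldanov et al. (2016) applied it to test whether an entry of a precision matrix is zero. Sharpening a random projection with exactly computed norms goes back to Li et al. (2006). Three further steps are needed here. We reduce the problem so that every null value of the target is a linear constraint on natural parameters. We handle the model for $\beta_0$, which is not an exponential family, by mixing over designs. Finally, we prove that the resulting confidence sets are intervals, although the conditioning statistic changes with the null value.

## 2 Inference for Combined Sketching

### 2.1 The form of the pivotal quantity

All our procedures are built from a kernel
$$
g_\theta(z)=w(\theta z)\,\{Q_\theta(z)\}_+^{d/2},\qquad Q_\theta(z)=1+2(a\theta-h)z-\Delta z^2 . \tag{2}
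$$
The coefficients are computed from the observed summary and satisfy $a\ge0$, $\Delta\ge0$ and $(h,\Delta)\ne(0,0)$. Under repeated sketching, $w(x)=e^x$. Under repeated samples, $w(x)=(1+2x)_+^{N/2}$ with $N\ge2$. In the latter case we will have $\Delta>0$, and $1+2\theta z>0$ wherever $Q_\theta(z)>0$.

Let $\Theta$ be the open interval of $\theta$ for which $g_\theta$ is integrable. Thus $\Theta=\mathbb R$ if $\Delta>0$, and $\Theta=\{\theta:\theta(h-a\theta)>0\}$ if $\Delta=0$. For $\theta\in\Theta$, the pivotal quantity is
$$
\Pi(\theta)=\int_{-\infty}^0g_\theta(z)\,dz\Big/\int_{-\infty}^{\infty}g_\theta(z)\,dz .
$$
For two-sided inference at level $1-\alpha$, define $z_-(\theta)<z_+(\theta)$ by
$$
\int_{z_-}^{z_+}z^jg_\theta(z)\,dz=(1-\alpha)\int_{-\infty}^\infty z^jg_\theta(z)\,dz,\qquad j=0,1, \tag{3}
$$
and put
$$
C_\alpha=\{\theta\in\Theta: z_-(\theta)\le0\le z_+(\theta)\}.
$$
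Only one-dimensional integrals are involved, whatever the value of $p$.

**Lemma 1.** *The function $\Pi$ is a continuous, strictly decreasing bijection from $\Theta$ onto $(0,1)$. Equations (3) have a unique solution, and both $z_-$ and $z_+$ are strictly increasing in $\theta$. In particular, $C_\alpha$ is an interval.*

Let $L_u$ be the solution of $\Pi(L_u)=u$. A confidence set of level $1-\alpha$ is *unbiased* if, at every parameter value, it covers the target with probability at least $1-\alpha$ and covers each other value with probability at most $1-\alpha$. Interval (1) and the GLS interval are unbiased, since each is conditionally the usual $t$ interval of a Gaussian linear model.

**Definition.** A kernel is *exact and optimal* for a target $\theta_*$, given a summary $\mathcal D$, if the following hold for all $u,\alpha\in(0,1)$ and at every parameter value.

(i) $\Pi(\theta_*)$ is uniform on $(0,1)$, $P(L_u\le\theta_*)=u$, and $P(\theta_*\in C_\alpha)=1-\alpha$.

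(ii) If $L=L(\mathcal D)$ satisfies $P(L\le\theta_*)=u$ at all parameter values, then
$$
P(L_u\le\theta)\le P(L\le\theta)\quad(\theta<\theta_*),\qquad P(L_u>\theta)\le P(L>\theta)\quad(\theta>\theta_*).
$$

(iii) $C_\alpha$ is unbiased, and every unbiased set $C=C(\mathcal D)$ of level $1-\alpha$ satisfies
$$
P(\theta\in C_\alpha)\le P(\theta\in C)\qquad(\theta\ne\theta_*).
$$

Property (ii) says that our confidence limits are at least as concentrated about the target as any other exact limits. Property (iii) says that $C_\alpha$ is uniformly most accurate unbiased. By the identity $E|C|=\int P(\theta\in C)\,d\theta$ of Pratt (1961), it also has the smallest expected length among unbiased sets.

### 2.2 Inference on $\beta_F$ under repeated sketching

Regress the covariates on the response to obtain $\tilde X=X-yb^{\mathsf T}/c$. The sketch of this matrix requires no second pass through the data, because
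$$
\tilde X_s=S\tilde X=X_s-y_sb^{\mathsf T}/c .
$$
Put $A=k\tilde X_s^{\mathsf T}\tilde X_s$ and $V=A^{-1}$. In (2), take
$$
w(x)=e^x,\qquad a=b^{\mathsf T}Vb/c,\qquad h=m^{\mathsf T}Vb,\qquad \Delta=ca\,m^{\mathsf T}Vm-h^2 . \tag{4}
$$
Here $\Delta=0$ exactly when $m$ is parallel to $b$.

**Theorem 1.** *Under repeated sketching, the kernel (4) is exact and optimal for $\theta_F$ given $(X_s,y_s,b,c)$. For every data set, every $m\ne 0$, every $\alpha$ and every $k\ge p+2$, the expected length of $C_\alpha$ is strictly smaller than that of (1).*

The competitors in Theorem 1 include procedures that use only the complete sketch or only the partial sketch. Thus the test that rejects when $0\notin C_\alpha$ is at least as powerful as both two-sided $t$ tests of Browne and Andrews (2023), whatever the unknown value of $R^2$.

*Remark.* The same reduction gives exact regions for the whole vector. With $\eta=\beta_F/(1-b^{\mathsf T}\beta_F/c)$,
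$$
\frac{b^{\mathsf T}\eta}{b^{\mathsf T}Vb}\sim\chi^2_{k-p+1},\qquad 
\frac{\eta^{\mathsf T}A\eta}{b^{\mathsf T}\eta}-\frac{b^{\mathsf T}\eta}{b^{\mathsf T}Vb}\sim\chi^2_{p-1}, \tag{5}
$$
and the two pivots are independent. We make no optimality claim for these regions.

### 2.3 Inference on $\beta_0$ under repeated samples

Now suppose that $SS^{\mathsf T}$, which does not depend on the data, is also available. Put $N=n-k-1$ and redefine
$$
A=\tilde X_s^{\mathsf T}\left(SS^{\mathsf T}-y_sy_s^{\mathsf T}/c\right)^{-1}\tilde X_s,\qquad V=A^{-1}.
$$
In (2), take
$$
w(x)=(1+2x)_+^{N/2},\qquad a=1+b^{\mathsf T}Vb/c,\qquad h=m^{\mathsf T}Vb,\qquad \Delta=ca\,m^{\mathsf T}Vm-h^2 . \tag{6}
$$

**Theorem 2.** *Let $n\ge k+p+2$. Under repeated samples, the kernel (6) is exact and optimal for $\theta_0$ given $(X_s,y_s,b,c,SS^{\mathsf T})$. At every $(X,\beta_0,\sigma^2)$, the expected length of $C_\alpha$ is strictly smaller than that of the GLS interval.*

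The design is fixed and arbitrary, and neither $\Sigma$ nor $\sigma^2$ is known. The interval accounts exactly for both the sampling error and the sketching error.

### 2.4 Aside: The best unbiased estimators

With $a$ and $V$ as in Section 2.2, define
$$
\widehat{SSR}=c\int_0^\infty e^{-t}(1-2at)_+^{d/2}\,dt,\qquad \hat\beta=(c-\widehat{SSR})\,\frac{Vb}{b^{\mathsf T}Vb}.
$$
Note that $0<\widehat{SSR}<c$.

**Theorem 3.** *Under repeated sketching, $\widehat{SSR}$ and $\hat\beta$ are unbiased for $SSR_F$ and $\beta_F$. They minimize every convex risk among unbiased estimators based on $(X_s,y_s,b,c)$. Under repeated samples, $\widehat{SSR}/(n-p)$ is a positive unbiased estimator of $\sigma^2$.*

In particular, $\hat\beta$ is at least as accurate as every fixed weighted average of $\beta_s$ and $\beta_p$, including the average whose weight is best for the data set at hand.

## 3 Inference for Partial Sketching

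### 3.1 A linear combination under repeated sketching

Suppose only $(X_s,b)$ is observed. Put $A=kX_s^{\mathsf T}X_s$ and $V=A^{-1}$, and take
$$
w(x)=e^x,\qquad a=0,\qquad h=m^{\mathsf T}Vb,\qquad \Delta=(b^{\mathsf T}Vb)(m^{\mathsf T}Vm)-h^2 . \tag{7}
$$

**Theorem 4.** *Under repeated sketching, the kernel (7) is exact and optimal for $\theta_F$ given $(X_s,b)$.*

This contains both repeated sketching pivots that Browne and Andrews (2023) give for the partial sketch. If $\Delta>0$, the substitution $x=(\Delta z+h)/(\Delta+h^2)^{1/2}$ shows that $\Pi(0)$ is the $t_{k-p+1}$ distribution function evaluated at their statistic $h\{(k-p+1)/\Delta\}^{1/2}$. If $p=1$, then $\Pi(\theta)=P(\chi_k^2>\theta/h)$. Theorem 4 covers every null value in every dimension, and it does not need their restriction on the direction of $m$.

### 3.2 Estimation of the error

Browne and Andrews (2023, Section 3.2) ask whether the partial sketch yields an estimator of the error that is both unbiased and always positive. We take the available quantities to be those of the partial sketch, $X_s$ and $X^{\mathsf T}y$, and we also allow $y^{\mathsf T}y$.

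**Theorem 5.** *No non-negative function of $(X_s,b,c)$ is unbiased for $SSR_F$ for all data sets. No such function is unbiased for $\sigma^2$ for all $(X,\beta_0,\sigma^2)$.*

By Theorem 3, the obstruction disappears once $y_s$ is observed.

## 4 Extension to the Hadamard and Clarkson–Woodruff Sketches

The Hadamard sketch (Ailon and Chazelle, 2009) samples $k$ rows with replacement from a Hadamard matrix of order $n$, gives the columns independent random signs, and divides by $\sqrt k$. The Clarkson–Woodruff sketch (Clarkson and Woodruff, 2017) has independent columns, each containing one random sign in a uniformly chosen row. We use the same formulas for $\Pi$, and define the procedures arbitrarily if a required inverse does not exist.

**Theorem 6.** *Let $S$ be either sketch, fix $k$ and $p$, and let $n\to\infty$. Suppose the largest leverage score of $[y\ X]$ tends to zero in the setting of Theorem 1, or the largest leverage score of $X$ tends to zero in the setting of Theorem 2 or 4. Then $\Pi(\theta_*)$ converges in distribution to the uniform law. Hence the coverage of $[L_{1-\alpha/2},L_{\alpha/2}]$ tends to $1-\alpha$.*

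The Gram matrix need not converge, and there is no condition on its eigenvalues or on the signal strength.

## 5 Comparison of Interval Lengths

Return to the Gaussian sketch and define
$$
v=m^{\mathsf T}\Sigma^{-1}m,\qquad \psi=\frac{\theta_F^2}{v\,SSM_F},\qquad \rho=(1-\psi)R^2+2\psi R^2(1-R^2).
$$
The Cauchy–Schwarz inequality gives $0\le\psi\le1$, so $\rho<1$ and $\rho\le2R^2$. Let $z_{\alpha/2}$ be the upper $\alpha/2$ point of the standard normal law.

**Theorem 7.** *Along any sequence of problems with $d\to\infty$, and also $N\to\infty$ under repeated samples, $|C_\alpha|=2z_{\alpha/2}\,s\,\{1+o_P(1)\}$, where*
$$
s^2=\begin{cases}
\rho\,v\,SSR_F/d&\text{for the kernel (4)},\\[2pt]
\dfrac{v\,SSR_F}{n-p-2}\left(1+\rho\,\dfrac Nd\right)&\text{for the kernel (6)},\\[8pt]
(1+\psi)\,v\,SSM_F/d&\text{for the kernel (7)}.
\end{cases}
$$
*Interval (1) and the GLS interval satisfy the same relation with $s^2=v\,SSR_F/d$.*

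The ratio $p/k$ is unrestricted. The table evaluates the resulting lengths for $\theta_F$ relative to (1).

| | $R^2=0.01$ | $R^2=0.1$ | $R^2=0.5$ | $R^2=0.9$ |
|---|---|---|---|---|
| Combined, $\psi=0$ | 0.10 | 0.32 | 0.71 | 0.95 |
| Partial, $\psi=0$ | 0.10 | 0.33 | 1.00 | 3.00 |
| Combined, $\psi=1$ | 0.14 | 0.42 | 0.71 | 0.42 |
| Partial, $\psi=1$ | 0.14 | 0.47 | 1.41 | 4.24 |

For $\theta_0$, the squared length relative to the full data $t$ interval is asymptotically $1+\rho N/d$, compared with $1+N/d$ for the GLS interval. When $R^2=o_P(d/N)$, our interval is therefore asymptotically as short as the one from the full data.

## 6 Conclusion

For a linear combination of regression coefficients, we have found the best exact confidence limits and the shortest unbiased intervals under combined and partial Gaussian sketching. Adding $X^{\mathsf T}y$ and $y^{\mathsf T}y$ to the complete sketch reduces the expected length for every data set, and by a large factor when $R^2$ is small. The finite-sample results are specific to the Gaussian sketch. For the Hadamard and Clarkson–Woodruff sketches we have proved asymptotic validity only.

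## Appendix A: Combined Sketching Proofs

We use two standard facts.

**(W)** If $A\sim W_p(k,\Omega^{-1})$, its density is proportional to $|A|^{d/2}e^{-\operatorname{tr}(\Omega A)/2}$ on $A\succ0$. For a $p\times j$ matrix $E$ of rank $j$,
$$
(E^{\mathsf T}A^{-1}E)^{-1}\sim W_j\{k-p+j,(E^{\mathsf T}\Omega E)^{-1}\}.
$$
Also, $A^{-1}b/(b^{\mathsf T}A^{-1}b)$ is independent of $b^{\mathsf T}A^{-1}b$ and has mean $\Omega b/(b^{\mathsf T}\Omega b)$. See Muirhead (1982, Theorems 3.2.10 and 3.2.11), taking $b$ along the first axis for the last statement.

**(B)** Let $P$ be a uniformly random rank-$k$ orthogonal projection in $\mathbb R^{k+N}$, and let $U$ have $p\le\min(k,N)$ orthonormal columns. Then $M=U^{\mathsf T}PU$ has the matrix beta law $B_p(k/2,N/2)$, with density proportional to $|M|^{d/2}|I-M|^{(N-p-1)/2}$ on $0\prec M\prec I$. If $E$ has $j$ orthonormal columns, then $(E^{\mathsf T}M^{-1}E)^{-1}\sim B_j\{(k-p+j)/2,N/2\}$. The law $B_j(\nu_1/2,\nu_2/2)$ is that of $(W_1+W_2)^{-1/2}W_1(W_1+W_2)^{-1/2}$ for independent $W_i\sim W_j(\nu_i,I)$. See Gupta and Nagar (2000, Chapter 5).

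**Lemma 2.** *For $(x,\ell,\Delta)\ne0$ with $\Delta\ge0$, and for $\delta\in[0,1]$, let $I_-$ and $I_+$ be the integrals over $z<0$ and $z>0$ of*
$$
(1+\delta xz)_+^{1/\delta}\,(1+2\ell z-\Delta z^2)_+^{d/2},
$$
*where the first factor means $e^{xz}$ when $\delta=0$. Put $\mathcal P=I_-/(I_-+I_+)$, with value $1$ if $I_-=\infty$ and $0$ if $I_+=\infty$. Then $\mathcal P$ is well defined and continuous. It is unchanged by $(x,\ell,\Delta)\mapsto(tx,t\ell,t^2\Delta)$ for $t>0$.*

*Proof.* The first factor is at most $e^{xz}$. Dominated convergence shows that $I_+$ is finite and continuous on the relatively open set where $\Delta>0$, $\ell<0$ or $x<0$. Elsewhere the integrand is at least one for all $z>0$, so $I_+=\infty$, and Fatou's lemma gives continuity as a map into $(0,\infty]$. The same argument applies to $I_-$ with the signs of $x$ and $\ell$ reversed. Both integrals are infinite only if $x=\ell=\Delta=0$. The invariance follows by rescaling $z$. ∎

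We have $\Pi(\theta)=\mathcal P$ with $\ell=a\theta-h$. Here $(x,\delta)=(\theta,0)$ under repeated sketching and $(x,\delta)=(N\theta,2/N)$ under repeated samples.

*Proof of Lemma 1.* As $\theta$ increases, $g_\theta(z)$ is non-decreasing for $z>0$ and non-increasing for $z<0$, strictly so for small $z\neq 0$. Hence $\Pi$ is strictly decreasing, and it is continuous by Lemma 2. At a finite endpoint of $\Theta$, one of $I_\pm$ is infinite. At an infinite endpoint, one of them decreases to zero while the other increases. So $\Pi$ has range $(0,1)$.

For $t\in[0,\alpha]$, consider the interval between the $t$ and $t+1-\alpha$ quantiles of the density proportional to $g_\theta$. The conditional mean on this interval is continuous and strictly increasing in $t$. It lies below the overall mean at $t=0$ and above it at $t=\alpha$. Thus (3) has a unique solution, and it lies in the interior of the support.

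Define
$$
\Lambda(f)=\int\{\mathbf 1_{[z_-,z_+]}(z)-(1-\alpha)\}f(z)g_\theta(z)\,dz .
$$
By (3), $\Lambda$ vanishes on affine functions. If $f$ is strictly convex, subtracting its chord through $z_-$ and $z_+$ shows that $\Lambda(f)<0$.

The score $\dot\ell(z)=\partial_\theta\log g_\theta(z)$ is
$$
z+\frac{daz}{Q_\theta(z)}\qquad\text{or}\qquad \frac{Nz}{1+2\theta z}+\frac{daz}{Q_\theta(z)} .
$$
Factor $Q_\theta(z)=(1+\mu_1z)(1+\mu_2z)$ with $\mu_1\ge0\ge\mu_2$. For $\theta\in\Theta$ we have $\mu_1\ne\mu_2$, and
$$
\frac{1}{Q_\theta(z)}=\frac{1}{\mu_1-\mu_2}\left(\frac{\mu_1}{1+\mu_1z}+\frac{-\mu_2}{1+\mu_2z}\right).
$$
So $\dot\ell$ is a non-zero combination, with non-negative coefficients, of functions $z/(1+\mu z)$ whose denominators are positive in the interior of the support. For $z$ and $z_0$ in that interior,
$$
\frac{d^2}{dz^2}\,\frac{(z-z_0)z}{1+\mu z}=\frac{2(1+\mu z_0)}{(1+\mu z)^3}>0 .
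$$
Therefore $(z-z_0)\dot\ell(z)$ is strictly convex.

The map $\theta\mapsto g_\theta$ is continuously differentiable in $L^1\{(1+|z|)dz\}$. Indeed, $g_\theta\dot\ell$ has at worst inverse square root singularities at the simple roots of $Q_\theta$, and it has bounded support or an exponential tail, locally uniformly in $\theta$. The Jacobian of (3) with respect to $(z_-,z_+)$ has determinant $-g_\theta(z_-)g_\theta(z_+)(z_+-z_-)\ne0$. We may therefore differentiate (3) implicitly. Solving the two resulting linear equations gives
$$
(z_+-z_-)\,g_\theta(z_\pm)\,z_\pm'(\theta)=-\Lambda\{(z-z_\mp)\dot\ell(z)\}>0 . \qquad ∎
$$

The next lemma is the usual conditional Neyman–Pearson argument. We state it so that completeness is needed only for mixtures of the model.

**Lemma 3.** *Fix $\theta\in\Theta$. Let $T$ be a sufficient statistic in a Euclidean space, let $e\ne0$ be a fixed vector, and write $T=T_0+Ze$ with $T_0\perp e$. Suppose that:*

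*(a) Each law $P$ of $T$ in the model has Lebesgue density $\xi_P(t_0)f(t)e^{\lambda z}$. Here $f$ does not depend on $P$, and $\lambda=\lambda_P$ has the sign of $\theta_*-\theta$.*

*(b) $g_\theta(z)=f(T+\kappa ze)/f(T)$ for some $\kappa=\kappa(T)>0$.*

*(c) For all $(\eta,\lambda)$ in an open subset of $e^\perp\times\mathbb R$ that meets $\{\lambda=0\}$, the density proportional to $f(t)e^{\langle\eta,t_0\rangle+\lambda z}$ is a mixture of laws in the model having that value of $\lambda$.*

*Then (i) holds whenever $\theta_*=\theta$, and the inequalities in (ii) and (iii), including unbiasedness, hold at this $\theta$. The comparison in (iii) is strict unless $P(\theta\notin C\mid T)=\mathbf 1\{\theta\notin C_\alpha\}$ almost surely.*

*Proof.* Given $T_0$, the variable $Z$ has density proportional to $q(z)e^{\lambda z}$, where $q(z)=f(T_0+ze)$. By (b), $\Pi(\theta)$ is the distribution function of the normalized $q$, evaluated at $Z$. Likewise, $\theta\in C_\alpha$ exactly when $Z$ lies between the two points that solve (3) for $q$. These points depend only on $T_0$. Taking $\lambda=0$ proves (i).

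For (ii), put $\phi=P(L>\theta\mid T)$ and $\phi^*=\mathbf 1\{L_u>\theta\}=\mathbf 1\{\Pi(\theta)>u\}$. We have $E\phi=1-u$ whenever $\lambda=0$, in the model and hence in the family (c). Uniqueness of Laplace transforms in $\eta$ gives
$$
\int\{\phi-(1-u)\}\,q\,dz=0\qquad\text{for Lebesgue-almost every }t_0 .
$$

For (iii), put $\phi=P(\theta\notin C\mid T)$ and $\phi^*=\mathbf 1\{\theta\notin C_\alpha\}$. In the family (c), $E\phi\le\alpha$ when $\lambda=0$ and $E\phi\ge\alpha$ otherwise. This expectation is smooth in $(\eta,\lambda)$. On $\{\lambda=0\}$ it therefore equals $\alpha$, and its $\lambda$-derivative $E\{(\phi-\alpha)Z\}$ vanishes. Uniqueness of Laplace transforms now gives
$$
\int(\phi-\alpha)\,z^jq\,dz=0,\qquad j=0,1,
$$
for Lebesgue-almost every $t_0$.

In each case $\phi^*$ satisfies the same identities. Since the laws in the model have densities, the identities hold almost surely under each of them. Let $l$ be the function that agrees with $e^{\lambda z}$ at the cut points of $\phi^*$, chosen constant in case (ii) and affine in case (iii). Then
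$$
\int(\phi^*-\phi)e^{\lambda z}q\,dz=\int(\phi^*-\phi)\{e^{\lambda z}-l(z)\}q\,dz .
$$
In case (ii) the last integrand is zero or has the sign of $\lambda$, by monotonicity. In case (iii) it is non-negative, by convexity. For $\lambda\ne0$, strict convexity shows that it vanishes almost everywhere only if $\phi=\phi^*$ almost everywhere on $\{q>0\}$. Integrating against $\xi_P(t_0)$ proves the comparisons. The choice $\phi\equiv\alpha$ proves unbiasedness. ∎

From now on, write $\tilde\Sigma=\tilde X^{\mathsf T}\tilde X=\Sigma-bb^{\mathsf T}/c$ and $\Omega=\tilde\Sigma^{-1}$. The rank-one update formulas give
$$
\Omega=\Sigma^{-1}+\frac{\beta_F\beta_F^{\mathsf T}}{SSR_F},\qquad \Omega b=\frac{\beta_F}{1-R^2},\qquad |\tilde\Sigma|=|\Sigma|\,\frac{SSR_F}{c}. \tag{8}
$$

*Proof of Theorem 1.* Fix the observed values $(b,c)$. As the data set varies, $\tilde\Sigma$ ranges over all positive definite matrices. Since $\tilde X^{\mathsf T}y=0$, the matrix $\tilde X_s$ is independent of $y_s$, and $y_s\sim N(0,cI/k)$ has a known law. Hence $T=A\sim W_p(k,\tilde\Sigma)$ is sufficient.

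Fix $\theta\in\Theta$ and put
$$
r=m-\theta b/c,\qquad e=-(rb^{\mathsf T}+br^{\mathsf T}).
$$
If $m=\mu b$, then $\Theta$ is the open interval between $0$ and $\mu c$. Thus $r\neq0$ and $e\ne0$ in all cases. By (8),
$$
-\tfrac12\operatorname{tr}(\Omega e)=r^{\mathsf T}\Omega b=\theta+\lambda,\qquad \lambda=\frac{\theta_F-\theta}{1-R^2}.
$$
Condition (a) of Lemma 3 therefore holds with $f(A)=|A|^{d/2}e^{\theta Z}\mathbf 1\{A\succ0\}$. Next,
$$
\frac{|A+ze|}{|A|}=(1-z\,r^{\mathsf T}Vb)^2-z^2(r^{\mathsf T}Vr)(b^{\mathsf T}Vb)=Q_\theta(z).
$$
The matrix $ze$ has at most one negative eigenvalue, so $A+ze\succ0$ exactly when $Q_\theta(z)>0$. This proves (b) with $\kappa=1$.

For (c), the model is itself an exponential family with an open parameter set. That set meets $\{\lambda=0\}$, because $r^{\mathsf T}\Omega b=\theta$ has a positive definite solution. This is clear when $r$ and $b$ are linearly independent, and it follows from $\theta(\mu-\theta/c)>0$ when $m=\mu b$. Lemma 3 now gives (i)–(iii) for $\theta\in\Theta$. The comparisons for $\theta\notin\Theta$ are trivial, since $\theta_F$, $L_u$ and $C_\alpha$ all lie in $\Theta$.

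It remains to prove strict improvement. Choose $\beta$ with $m^{\mathsf T}\beta\ne\theta$ and $b^{\mathsf T}\beta\ne c$. For a given $\tilde X_s$ of full rank, consider the value
$$
y_s=\tilde X_s\beta/(1-b^{\mathsf T}\beta/c).
$$
At this value, $X_s=\tilde X_s+y_sb^{\mathsf T}/c$ has full rank and $y_s=X_s\beta$. Interval (1) is then the single point $m^{\mathsf T}\beta$, so it excludes $\theta$ for all nearby $y_s$. Thus (1) excludes $\theta$ with positive conditional probability given $A$, almost surely. On the other hand, $\theta\in C_\alpha$ with positive probability. By Lemma 3, the comparison in (iii) is strict for every $\theta\in\Theta\setminus\{\theta_F\}$. Interval (1) has finite expected length by (W), so integration over $\theta$ completes the proof. ∎

*Proof of (5).* By (8), $\eta=\Omega b$. Put $Y=\sqrt k\tilde X_s$. Then $Y\eta/(b^{\mathsf T}\eta)^{1/2}$ is standard normal in $\mathbb R^k$. It is independent of the $(p-1)$-dimensional subspace $\{Yx:b^{\mathsf T}x=0\}$, because $x^{\mathsf T}\tilde\Sigma\eta=x^{\mathsf T}b$. Its squared distance from that subspace is
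$$
\min\{x^{\mathsf T}Ax:b^{\mathsf T}x=b^{\mathsf T}\eta\}/(b^{\mathsf T}\eta)=b^{\mathsf T}\eta/(b^{\mathsf T}Vb).
$$
The second pivot is the squared length of its projection onto the subspace. ∎

*Proof of Theorem 2.* Put
$$
S'=S(I-yy^{\mathsf T}/c),\qquad W=S'S'^{\mathsf T}=SS^{\mathsf T}-y_sy_s^{\mathsf T}/c,\qquad O=W^{-1/2}S' .
$$
Given $y$, the quantities $y_s$, $W$ and $O$ are independent. The first two have laws $N(0,cI/k)$ and $W_k(n-1,I/k)$, and the rows of $O$ form a uniform orthonormal frame in $y^\perp$. The observed summary is equivalent to $(b,c,y_s,W,O\tilde X)$, and $A=(O\tilde X)^{\mathsf T}O\tilde X$. Given $(y,A)$, rotation invariance makes $O\tilde XA^{-1/2}$ uniform among $k\times p$ matrices with orthonormal columns. Hence $(A,b,c)$ is sufficient, and so is
$$
T=(H,b,c),\qquad H=A+bb^{\mathsf T}/c .
$$

We next find the density of $T$, omitting factors that depend only on $(n,k,p)$. The variables $b\sim N(\Sigma\beta_0,\sigma^2\Sigma)$ and $SSR_F\sim\sigma^2\chi^2_{n-p}$ are independent. So $(b,c)$ has density
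$$
\sigma^{-n}|\Sigma|^{-1/2}SSR_F^{(n-p-2)/2}\exp\left\{-\frac{c-2\beta_0^{\mathsf T}b+\beta_0^{\mathsf T}\Sigma\beta_0}{2\sigma^2}\right\}.
$$
Apply (B) in $y^\perp$, which has dimension $k+N$. The conditional density of $A$ is
$$
|\tilde\Sigma|^{-(n-p-2)/2}|A|^{d/2}|\tilde\Sigma-A|^{(N-p-1)/2},\qquad 0\prec A\prec\tilde\Sigma .
$$
By (8), the powers of $SSR_F$ cancel in the product. Moreover, $\tilde\Sigma-A=\Sigma-H$ and $|A|=|H|(c-b^{\mathsf T}H^{-1}b)/c$. The change from $A$ to $H$ has unit Jacobian, so $T$ has density
$$
\frac{e^{-\beta_0^{\mathsf T}\Sigma\beta_0/(2\sigma^2)}}{\sigma^n|\Sigma|^{(n-p-1)/2}}\;|\Sigma-H|^{(N-p-1)/2}\mathbf 1\{H\prec\Sigma\}\;f(T)\,e^{(\beta_0^{\mathsf T}b-c/2)/\sigma^2}, \tag{9}
$$
where
$$
f(T)=c^{N/2}|H|^{d/2}(c-b^{\mathsf T}H^{-1}b)^{d/2}\,\mathbf 1\{H\succ0,\ c>b^{\mathsf T}H^{-1}b\}.
$$

Take $e=(0,m,2\theta)$. Moving along $e$ leaves $H$ fixed, so condition (a) of Lemma 3 holds with $\lambda=(\theta_0-\theta)/\sigma^2$. With the coefficients (6), the Sherman–Morrison formula gives
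$$
c-b^{\mathsf T}H^{-1}b=\frac ca,\qquad m^{\mathsf T}H^{-1}b=\frac ha,\qquad m^{\mathsf T}H^{-1}m=\frac{\Delta}{ca}.
$$
In particular $\Delta>0$, and
$$
c(1+2\theta z)-(b+czm)^{\mathsf T}H^{-1}(b+czm)=\frac ca\,Q_\theta(z).
$$
Thus $Q_\theta(z)>0$ implies $1+2\theta z>0$, as required in Section 2.1. The same identity proves (b) with $\kappa=c$.

For (c), mix (9) over $\Sigma\sim W_p(n,\Psi)$ with $(\beta_0,\sigma^2)$ held fixed. The powers of $|\Sigma|$ cancel. Put $K=\Psi^{-1}+\beta_0\beta_0^{\mathsf T}/\sigma^2$. Translating $\Sigma$ by $H$ shows that, as a function of $H$,
$$
\int_{\Sigma\succ H}|\Sigma-H|^{(N-p-1)/2}e^{-\operatorname{tr}(K\Sigma)/2}\,d\Sigma\ \propto\ e^{-\operatorname{tr}(KH)/2}.
$$
The mixture density is therefore proportional to
$$
f(T)\exp\left\{-\tfrac12\operatorname{tr}(KH)+\frac{\beta_0^{\mathsf T}b}{\sigma^2}-\frac{c}{2\sigma^2}\right\}.
$$
Its natural parameters fill the open set determined by $\sigma^2>0$ and $K\succ\beta_0\beta_0^{\mathsf T}/\sigma^2$. This set meets $\{\lambda=0\}$. Lemma 3 now gives (i)–(iii) at every fixed design.

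Strict improvement follows as in Theorem 1. Given $(b,c,W,O\tilde X)$, the vector $y_s$ has full support, and the GLS interval shrinks to the point $m^{\mathsf T}\beta$ at the value of $y_s$ used there. The GLS interval has finite expected length by (B). ∎

*Proof of Theorem 3.* Put $\omega=b^{\mathsf T}\Omega b/c=R^2/(1-R^2)$. By (W), $\omega/a\sim\chi^2_{d+2}$. So $1/(2a)$ is gamma distributed with shape $d/2+1$ and rate $\omega$. For $t>0$,
$$
E(1-2at)_+^{d/2}=\frac{\omega^{d/2+1}}{\Gamma(d/2+1)}\int_t^\infty(x-t)^{d/2}e^{-\omega x}\,dx=e^{-\omega t}.
$$
Hence $E\,\widehat{SSR}=c/(1+\omega)=SSR_F$. By (W) and (8), $Vb/(b^{\mathsf T}Vb)$ is independent of $a$ and has mean $\beta_F/SSM_F$. Therefore $E\hat\beta=\beta_F$.

For fixed $(b,c)$, the statistic $A$ is complete and sufficient. The conditional expectation of any unbiased competitor given $A$ thus equals our estimator, and Jensen's inequality gives the risk comparison. The last claim follows from $E(SSR_F)=(n-p)\sigma^2$. ∎

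## Appendix B: Partial Sketching Proofs

*Proof of Theorem 4.* For fixed $b$, the statistic $A\sim W_p(k,\Sigma)$ is sufficient, and $\Sigma$ ranges over all positive definite matrices. Take $e=-(mb^{\mathsf T}+bm^{\mathsf T})$. Then
$$
-\tfrac12\operatorname{tr}(\Sigma^{-1}e)=\theta_F,\qquad |A+ze|/|A|=1-2hz-\Delta z^2 .
$$
As in Theorem 1, conditions (a) and (b) of Lemma 3 hold with $\lambda=\theta_F-\theta$ and $f(A)=|A|^{d/2}e^{\theta Z}\mathbf 1\{A\succ0\}$. The possible values of $\theta_F$ form the real line, or an open half-line if $m$ is parallel to $b$. In both cases this set is $\Theta$, so (c) holds for the model itself. ∎

*Proof of Theorem 5.* The density $f_\Sigma$ of $X_s$ is everywhere positive and is continuous in $\Sigma\succ0$. Fix $b\ne0$ and $c>0$. We claim that no measurable $G\ge0$ satisfies
$$
\int G(x)f_\Sigma(x)\,dx=c-b^{\mathsf T}\Sigma^{-1}b \tag{10}
$$
for almost every $\Sigma\succ0$ at which the right side is positive.

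Suppose otherwise, and choose $\Sigma_0\succ0$ with $b^{\mathsf T}\Sigma_0^{-1}b=c$. There are matrices $\Sigma_j\to\Sigma_0$ that satisfy (10). Fatou's lemma gives $\int Gf_{\Sigma_0}=0$. Hence $G=0$ almost everywhere, which contradicts (10). This proves the claim and the first statement.

Now suppose $G(X_s,b,c)\ge0$ is unbiased for $(n-p)\sigma^2$. For each fixed $X$, the statistic $(b,c)$ is complete in the Gaussian linear model. So $E(G\mid b,c)=SSR_F$ for almost every $(b,c)$ with $c>b^{\mathsf T}\Sigma^{-1}b$. By Fubini's theorem, there is a pair with $b\ne0$ and $c>0$ for which $G(\cdot,b,c)$ satisfies (10) for almost every admissible $\Sigma$. This contradicts the claim. ∎

## Appendix C: Large Sample Proofs

For the kernel (7), read $\tilde X=X$, $\Omega=\Sigma^{-1}$ and $r=m$ throughout this appendix. Otherwise $r=m-\theta b/c$.

*Proof of Theorem 6.* We use the sketching central limit theorem of Ahfock et al. (2021). If $U_n$ is $n\times p$ with orthonormal columns and its largest row norm tends to zero, then for fixed $k$ and $p$ and either sketch, $\sqrt k\,SU_n$ converges in distribution to a matrix of independent standard normal variables.

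First take a deterministic sequence of data sets for which $U=\tilde X\Omega^{1/2}$ has vanishing row norms, together with any sequence of values $\theta$. For the kernels (4) and (7), the theorem gives $\Omega^{1/2}A\Omega^{1/2}\Rightarrow W_p(k,I)$. For (6), we have $kSS^{\mathsf T}/n\to I$ in probability and $E\|y_s\|^2=c$. Hence $n\,\Omega^{1/2}A\Omega^{1/2}$ has the same limit.

These limits also hold for a Gaussian sketch, whose quantities we mark by a superscript $G$. By Skorokhod's representation theorem, we may couple the two matrices so that eventually
$$
(1-\epsilon)V^G\preceq V\preceq(1+\epsilon)V^G,\qquad \epsilon\to0\ \text{almost surely}.
$$

Use the notation of Lemma 2. For (4) and (7),
$$
\ell=-r^{\mathsf T}Vb,\qquad \Delta=(r^{\mathsf T}Vr)(b^{\mathsf T}Vb)-(r^{\mathsf T}Vb)^2 .
$$
For (6), add $\theta$ to the first expression and $c\,m^{\mathsf T}Vm$ to the second. In all cases $|\theta|\le|x|$. It follows that, for $\epsilon\le1$,
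$$
|\Delta-\Delta^G|\le3\epsilon\Delta^G,\qquad 
|\ell-\ell^G|\le\epsilon\{(r^{\mathsf T}V^Gr)(b^{\mathsf T}V^Gb)\}^{1/2}\le\epsilon\left(\sqrt{\Delta^G}+|\ell^G|+|x|\right).
$$
By scale invariance we may normalize so that $x^2+(\ell^G)^2+\Delta^G=1$. The function $\mathcal P$ is uniformly continuous on a compact neighbourhood of this set, with $\delta\in[0,1]$. Therefore $\Pi(\theta)-\Pi^G(\theta)\to0$. Under repeated sketching, the leverage assumption gives the required row norms and $\Pi^G(\theta_F)$ is uniform, so the result follows.

Under repeated samples, let $\hat\varepsilon=y-X\beta_F$. The $i$th leverage score of $[y\ X]$ exceeds that of $X$ by $\hat\varepsilon_i^2/\|\hat\varepsilon\|^2$. Each $\hat\varepsilon_i$ is centred normal with variance at most $\sigma^2$, and $\|\hat\varepsilon\|^2\sim\sigma^2\chi^2_{n-p}$. The largest excess is thus $O_P(n^{-1}\log n)$. Applying the deterministic argument along almost surely convergent subsequences gives
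$$
E[\varphi\{\Pi(\theta_0)\}\mid y]-E[\varphi\{\Pi^G(\theta_0)\}\mid y]\to0
$$
in probability, for every continuous $\varphi$ on $[0,1]$. Take expectations and apply Theorem 2. ∎

*Proof of Theorem 7.* We first approximate $C_\alpha$ along an arbitrary deterministic sequence of coefficients. Put $B=1+da$ for (4) and (7), put $B=N+da$ for (6), and let $\tilde\theta=dh/B$. At $z=0$, the first derivative of $\log g_\theta(z)$ is $B(\theta-\tilde\theta)$. The second derivative is $-J(\theta)$, where
$$
J(\theta)=d\Delta+2d(a\theta-h)^2+2N\theta^2 .
$$
In this formula and below, terms involving $N$ are present only for (6). We have $J(\tilde\theta)>0$. Set $\tilde s=J(\tilde\theta)^{1/2}/B$.

The function $J^{1/2}$ is Lipschitz with constant $(2da^2+2N)^{1/2}\le B(2/d+2/N)^{1/2}=o(B)$. Hence, for fixed $\zeta$ and $\theta=\tilde\theta+\zeta\tilde s$, we have $J(\theta)/J(\tilde\theta)\to1$.

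Apart from a linear term, $\log g_\theta(z)$ equals $\sum_j\nu_j\log(1+\mu_jz)$, where $\nu_j\in\{d/2,N/2\}$ and $\sum_j\nu_j\mu_j^2=J(\theta)$. Since $|\mu_j|J(\theta)^{-1/2}\le\nu_j^{-1/2}\to0$, Taylor expansion gives
$$
\log g_\theta\{tJ(\theta)^{-1/2}\}\to\zeta t-t^2/2\qquad\text{for every }t .
$$
The left side is concave in $t$, so the rescaled kernels are eventually bounded by a fixed multiple of $e^{-|t|}$. Thus $\theta\in\Theta$ eventually, and the kernels converge in $L^1\{(1+|t|)dt\}$. Passing to the limit in (3) and using uniqueness gives
$$
J(\theta)^{1/2}z_\pm(\theta)\to\zeta\pm z_{\alpha/2}.
$$
So $\theta$ eventually belongs to $C_\alpha$ if $|\zeta|<z_{\alpha/2}$, and eventually does not if $|\zeta|>z_{\alpha/2}$. Since $C_\alpha$ is an interval, $|C_\alpha|/(2z_{\alpha/2}\tilde s)\to1$.

It remains to show that $\tilde s/s\to1$ in probability. Let $\tau=1/d$ for (4) and (7), and $\tau=1+N/d$ for (6). Condition on $y$ and apply (W) or (B), taking $E$ to be an orthonormal basis for the span of $\Omega^{1/2}m$ and $\Omega^{1/2}b$. This span has dimension at most two, so the law of large numbers gives
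$$
|x^{\mathsf T}Vx-\tau\,x^{\mathsf T}\Omega x|\le\epsilon\,\tau\,x^{\mathsf T}\Omega x\quad\text{for all }x\in\operatorname{span}(m,b),\qquad \epsilon=o_P(1).
$$
Mark by a star the values obtained on replacing $V$ with $\tau\Omega$. Then $B=B_*\{1+o_P(1)\}$, $\Delta=\Delta_*\{1+o_P(1)\}$ and $|h-h_*|\le\epsilon(\Delta_*+h_*^2)^{1/2}$.

Write $J(\tilde\theta)=d\Delta+\gamma h^2$. Here $\gamma=2d/B^2$ for (4) and (7), and $\gamma=2dN(N+d)/B^2$ for (6). We have $\gamma\le2d$ in each case, using $B\ge N+d$ for (6). Hence $\gamma_*^{1/2}|h-h_*|\le\epsilon(2J_*)^{1/2}$, where $J_*=d\Delta_*+\gamma_*h_*^2$. It follows that $\tilde s^2=(J_*/B_*^2)\{1+o_P(1)\}$.

Substitution from (8) gives the following values.

| Kernel | $B_*$ | $\Delta_*$ | $\gamma_*h_*^2$ |
|---|---|---|---|
| (4) | $\dfrac1{1-R^2}$ | $\dfrac{v\,SSM_F(1-\psi)}{d^2(1-R^2)}$ | $2\theta_F^2/d$ |
| (6) | $\dfrac{d\tau}{1-R^2}$ | $\dfrac{\tau vc}{1-R^2}\left\{1+\dfrac NdR^2(1-\psi)\right\}$ | $2N\tau\theta_F^2$ |
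| (7) | $1$ | $v\,SSM_F(1-\psi)/d^2$ | $2\theta_F^2/d$ |

Using $\theta_F^2=\psi vcR^2$ and $N+d=n-p-2$, we find $J_*/B_*^2=s^2$ in each row.

For interval (1), (W) shows that $SSR_s/(k-p)$ and $m^{\mathsf T}(X_s^{\mathsf T}X_s)^{-1}m$ are equivalent in probability to $SSR_F/k$ and $kv/d$. For the GLS interval, the variance estimate is equivalent to $\sigma^2$, and hence to $SSR_F/(n-p)$. By (B), its design factor $m^{\mathsf T}\{X_s^{\mathsf T}(SS^{\mathsf T})^{-1}X_s\}^{-1}m$ is equivalent to $(n-p)v/d$. Both products equal $v\,SSR_F/d$ to first order. ∎
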